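# Sequential monitoring of GARCH(p,q) volatility across the stationarity boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth, Trapani and Wang monitor a GARCH(1,1) model with a weighted CUSUM of quasi-Fisher scores. They obtain the limiting false alarm probability when the Lyapunov exponent is nonzero and the monitoring horizon is negligible relative to the training sample size $m$. We remove both restrictions, allow any orders $p,q\ge1$, and replace the limit by a finite sample bound. For every boundary function $g$, closed-ended or open-ended, the false alarm probability is within $C\min\{m,\inf g\}^{-c}$ of a Gaussian crossing probability that is free of nuisance parameters. The bound is uniform over compact parameter sets containing stationary, critical and explosive models. For light weights and Rényi weights, the limit theorems hold at every horizon with only four moments.

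## 1. Introduction

Real-time detection of financial bubbles has mostly relied on autoregressions for prices (see e.g. Phillips, Shi and Yu, 2015). Exuberance can also appear in volatility, and then one would like to monitor without first deciding whether the data are stationary. In the framework of Chu, Stinchcombe and White (1996), Berkes et al. (2004) monitor GARCH($p,q$) models through quasi-likelihood scores, and Bardet and Kengne (2014) treat more general causal processes. Both papers need stationarity. Horváth and Trapani (2023) dispense with it in a random coefficient autoregression, where the estimator is explicit. Horváth and Wang (2024) do so for in-sample tests in GARCH(1,1).

The closest work is Horváth, Trapani and Wang (2024), henceforth HTW. Their Theorem 3.1 gives the null limit of a score-based detector for stationary and for explosive GARCH(1,1) sequences. It assumes a fixed Lyapunov exponent $\gamma\neq0$, a horizon $n=o(m)$, and more than four moments of the innovations. The case $\gamma=0$ is explicitly left out. The theorem therefore gives no guarantee near the stationarity boundary, which is where the regime is hardest to determine.

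There are three obstacles to closing this gap. First, when $\gamma=0$ the volatility keeps returning to low levels, so the intercept cannot be ignored as in the explosive theory of Jensen and Rahbek (2004) and Chan and Ng (2009). Second, the boundary asymptotics of Francq and Zakoïan (2012, 2013) rest on a condition that fails in our setting (see Section 3.2). Third, the memory of the volatility grows without bound as $\gamma\to0$, so the usual exponential approximations are not uniform.

We make three contributions, all for the detector of HTW.

1. We treat GARCH($p,q$) models uniformly in the parameter, with no condition on $\gamma$.
2. We bound the error in the false alarm probability at a polynomial rate, simultaneously for all boundary functions and all horizons (Theorem 3.1).
3. We extend the limits of HTW to every horizon, and need only four moments for the weights in their main theorem (Theorem 3.2).

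The main tool is a pathwise inequality. Changing one innovation may affect $1/\sigma_i^2$ for a very long time, but the *sum* of these effects has a bound that does not involve $\gamma$ (Lemma A.2). As a result, sums of $k$ scores concentrate on a scale close to $\sqrt k$ in every regime, and a crude rate for the estimator is enough.

Section 2 presents the model and the detector, Section 3 states the results, and Section 4 concludes. Lemmas and proofs are in Appendices A and B.

NOTATION. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_x$ for the $L^x$ norm, and $a\wedge b=\min(a,b)$. Positive constants $c,C$ may change between occurrences. They depend only on the orders, the sets $\Theta$ and $K$ below, the law of $\epsilon_0$, and a bound on the initial values. By $a\asymp b$ we mean $cb\le a\le Cb$.

## 2. Model, assumptions, and monitoring

### 2.1. Model, assumptions and null hypothesis

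Let $p,q\ge1$ and $d=p+q$. The training sample $y_1,\dots,y_m$ follows

$$
y_i=\sigma_i\epsilon_i,\qquad \sigma_i^2=\omega_0+\sum_{j=1}^p\alpha_{0j}y_{i-j}^2+\sum_{j=1}^q\beta_{0j}\sigma_{i-j}^2, \tag{2.1}
$$

started from fixed nonnegative values of $y_i^2$ and $\sigma_i^2$, $i\le0$. The null hypothesis $H_0$ is that (2.1) continues to hold for all $i>m$. Write $\vartheta=(\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)$ and $\theta=(\vartheta,\omega)$, and let

$$
A(z)=\sum_{j=1}^p\alpha_{0j}z^j,\qquad B(z)=1-\sum_{j=1}^q\beta_{0j}z^j .
$$

**Assumption 2.1.** The parameter space $\Theta$ is a product of compact intervals in $(0,\infty)$. The true value $\theta_0$ lies in a compact subset $K$ of the interior of $\Theta$. At every point of $K$, the polynomials $A$ and $B$ have no common zero.

**Assumption 2.2.** The $\epsilon_i$, $i\in\mathbb Z$, are i.i.d., $\epsilon_0^2$ is nondegenerate, $E\epsilon_0^2=1$, and $E\epsilon_0^4<\infty$.

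**Assumption 2.3.** $E|\epsilon_0|^\kappa<\infty$ for some $\kappa>4$.

The condition on $A$ and $B$ is the usual one for identification (Berkes, Horváth and Kokoszka, 2003). It is automatic when $p=q=1$.

The regime is determined by the Lyapunov exponent $\gamma$, the exponential growth rate of (2.1) without its intercept (Bougerol and Picard, 1992). For $p=q=1$ it equals $E\log(\alpha_{01}\epsilon_0^2+\beta_{01})$. The cases $\gamma<0$, $\gamma=0$ and $\gamma>0$ are stationary, critical and explosive. The set $K$ may contain all three, and $\sum_j\beta_j$ may exceed one.

### 2.2. Estimation and stopping rules

Starting from any fixed nonnegative initial values, put, for $i\ge1$,

$$
h_i(\theta)=\omega+\sum_{j=1}^p\alpha_jy_{i-j}^2+\sum_{j=1}^q\beta_jh_{i-j}(\theta),\qquad 
\ell_i(\theta)=\log h_i(\theta)+\frac{y_i^2}{h_i(\theta)} .
$$

Let $\hat\theta_m=(\hat\vartheta_m,\hat\omega_m)$ be any measurable minimiser of $\sum_{i\le m}\ell_i$ over $\Theta$. With $\nabla$ the gradient in $\vartheta$ only, set

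$$
\mathbf r_{m,k}=\sum_{i=m+1}^{m+k}\nabla\ell_i(\hat\theta_m),\qquad 
\hat{\mathbf D}_m=\frac1m\sum_{i=1}^m\nabla\ell_i(\hat\theta_m)\nabla\ell_i(\hat\theta_m)^\top .
$$

The detector is

$$
\mathcal D_m(k)=\mathbf r_{m,k}^\top\hat{\mathbf D}_m^{-1}\mathbf r_{m,k},
$$

defined as zero if $\hat{\mathbf D}_m$ is singular. For $p=q=1$ this is the detector of HTW.

A *boundary function* is any map $g:\{1,2,\dots\}\to(0,\infty]$. Its stopping time is

$$
\tau_m(g)=\inf\{k\ge1:\mathcal D_m(k)\ge g(k)\},\qquad \inf\emptyset=\infty .
$$

Trimming and finite horizons are obtained by setting $g(k)=\infty$ outside the monitored range.

## 3. Asymptotics

Let $\mathbf W$ be a $d$-dimensional standard Wiener process, and put

$$
w_k=k\Big(1+\frac km\Big),\qquad t_k=\frac{k}{m+k},\qquad t_\infty=1 .
$$

### 3.1. A uniform bound under the null

Define

$$
\Pi_m(g)=P\Big\{w_k\frac{|\mathbf W(t_k)|^2}{t_k}\ge g(k)\text{ for some }k\ge1\Big\}.
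$$

**Theorem 3.1.** *Suppose that $H_0$ and Assumptions 2.1–2.3 hold. There are $c,C>0$ such that, for every $m\ge1$ and every boundary function $g$,*

$$
\sup_{\theta_0\in K}\big|P_{\theta_0}\{\tau_m(g)<\infty\}-\Pi_m(g)\big|\le C\Big(m\wedge\inf_{k\ge1}g(k)\Big)^{-c}.
$$

The probability $\Pi_m(g)$ depends only on $m$, $d$ and $g$, so any boundary can be calibrated from the Wiener process alone. No monotonicity or smoothness is required. For example, $g$ may be one of the tuned boundaries in the simulations of HTW, or the minimum of several weighted boundaries.

Truncating $g$ at each horizon shows that the same bound holds for the whole distribution function of $\tau_m(g)$. The term $\inf g$ accounts for alarms triggered by the first few scores, whose sum need not be close to Gaussian.

### 3.2. Limits for weighted boundaries

Let the horizon $n=n(m)\le\infty$ satisfy $n\to\infty$, with no restriction on $n/m$. The weights below are those of Horváth et al. (2004) for $\eta<1$, and the Rényi weights of Ghezzi, Rossi and Trapani (2024) for $\eta>1$. Put

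$$
a(x)=(2\log x)^{1/2},\qquad b_d(x)=2\log x+\tfrac d2\log\log x-\log\Gamma(d/2).
$$

**Theorem 3.2.** *Suppose that $H_0$ and Assumptions 2.1 and 2.2 hold. The following limits, as $m\to\infty$, are uniform in $\theta_0\in K$.*

*(i) Let $0\le\eta<1$, $\mathfrak c>0$, and $g_m(k)=\mathfrak c\,w_k(t_k/t_n)^{\eta-1}$ for $1\le k<n$. Then*

$$
P\{\tau_m(g_m)=\infty\}\to P\Big\{\sup_{0<t\le1}t^{-\eta}|\mathbf W(t)|^2\le\mathfrak c\Big\}.
$$

*(ii) Let $\eta>1$, $\mathfrak c>0$, $r\to\infty$, $r/(m\wedge n)\to0$, and $g_m(k)=\mathfrak c\,w_k(t_k/t_r)^{\eta-1}$ for $r\le k<n$. Then*

$$
P\{\tau_m(g_m)=\infty\}\to P\Big\{\sup_{t\ge1}t^{-\eta}|\mathbf W(t)|^2\le\mathfrak c\Big\}.
$$

*(iii) Let Assumption 2.3 also hold. Let $\mathfrak c\in\mathbb R$, $r\ge1$, $T=t_n/t_r\to\infty$, and*

$$
g_m(k)=w_k\Big(\frac{\mathfrak c+b_d(\log T)}{a(\log T)}\Big)^2,\qquad r\le k<n .
$$

*Then $P\{\tau_m(g_m)=\infty\}\to\exp(-e^{-\mathfrak c})$.*

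*If $n/m\to0$, all three statements remain true with $w_k$ and $t_k$ replaced by $k$ and $k/m$.*

For $p=q=1$, the last sentence contains Theorems 3.1 and 3.2 of HTW and extends them to $\gamma=0$. Uniformity also covers parameters that approach the stationarity boundary at any speed, from either side.

For tabulating critical values in (ii), time inversion gives

$$
\sup_{t\ge1}t^{-\eta}|\mathbf W(t)|^2\overset{\mathcal D}=\sup_{0<t\le1}t^{-(2-\eta)}|\mathbf W(t)|^2 .
$$

The arXiv version of HTW has $1-\eta$ in place of $2-\eta$.

The critical case does not follow from the normality theorem of Francq and Zakoïan (2013). In the notation of Appendix A, their condition A2 requires $Eu_i^{(1)}=o(i^{-1/2})$ when $p=q=1$ and $\gamma=0$. Lemmas A.1(ii) and A.2(ii) give $\sum_{i\le k}Eu_i^{(1)}\ge c\sqrt k$ instead. This order is familiar from critical branching processes in a random environment (Kozlov, 1976).

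## 4. Conclusions and discussion

The score detector needs no modification at the stationarity boundary, over long horizons, or in higher order models. Its false alarm probability is uniformly close to a Gaussian crossing probability that does not depend on the regime.

We have not optimised the exponent $c$, and the value given by the proof is small. Our results concern the null hypothesis. Detection delays, and coefficients equal to zero, are not treated.

## References

Bardet, J.-M. and W. Kengne (2014). Monitoring procedure for parameter change in causal time series. *J. Multivariate Anal.* 125, 204–221.

Berkes, I., E. Gombay, L. Horváth and P. Kokoszka (2004). Sequential change-point detection in GARCH(p,q) models. *Econometric Theory* 20, 1140–1167.

Berkes, I., L. Horváth and P. Kokoszka (2003). GARCH processes: structure and estimation. *Bernoulli* 9, 201–227.

Berkes, I. and W. Philipp (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* 7, 29–54.

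Bougerol, P. and N. Picard (1992). Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics* 52, 115–127.

Chan, N. H. and C. T. Ng (2009). Statistical inference for non-stationary GARCH(p,q) models. *Electron. J. Stat.* 3, 956–992.

Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 47–70.

Chu, C.-S. J., M. Stinchcombe and H. White (1996). Monitoring structural change. *Econometrica* 64, 1045–1065.

Csörgő, M. and L. Horváth (1997). *Limit Theorems in Change-Point Analysis.* Wiley.

Francq, C. and J.-M. Zakoïan (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. *Econometrica* 80, 821–861.

Francq, C. and J.-M. Zakoïan (2013). Inference in nonstationary asymmetric GARCH models. *Ann. Statist.* 41, 1970–1998.

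Furstenberg, H. and H. Kesten (1960). Products of random matrices. *Ann. Math. Statist.* 31, 457–469.

Ghezzi, F., E. Rossi and L. Trapani (2024). Fast online changepoint detection. arXiv:2402.04433.

Horváth, L., M. Hušková, P. Kokoszka and J. Steinebach (2004). Monitoring changes in linear models. *J. Statist. Plann. Inference* 126, 225–251.

Horváth, L. and L. Trapani (2023). Real-time monitoring with RCA models. arXiv:2312.11710.

Horváth, L., L. Trapani and S. Wang (2024). Sequential monitoring for explosive volatility regimes. arXiv:2404.17885. Theorem numbers refer to this version.

Horváth, L. and S. Wang (2024). Detecting changes in GARCH(1,1) processes without assuming stationarity. SSRN 4712255.

*Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations* (2026). arXiv:2612.24214.

Jensen, S. T. and A. Rahbek (2004). Asymptotic inference for nonstationary GARCH. *Econometric Theory* 20, 1203–1226.

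Kirch, C. and J. Tadjuidje Kamgaing (2015). On the use of estimating functions in monitoring time series for change points. *J. Statist. Plann. Inference* 161, 25–49.

Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. *Theory Probab. Appl.* 21, 791–804.

Nagaev, S. V. (1970). On the speed of convergence of the distribution of maximum sums of independent random variables. *Theory Probab. Appl.* 15, 309–314.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807, 169–187.

Phillips, P. C. B., S. Shi and J. Yu (2015). Testing for multiple bubbles: limit theory of real-time detectors. *Internat. Econom. Rev.* 56, 1079–1134.

## Appendix A. Technical lemmas

Throughout, $H_0$ and Assumptions 2.1 and 2.2 hold, and all bounds are uniform in $\theta_0\in K$. Put

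$$
\mathcal F_i=\sigma(\epsilon_t,t\le i),\qquad \xi_i=1-\epsilon_i^2,\qquad v=E\xi_0^2,\qquad \nu=10^{-3}.
$$

An event holds *with high probability* (w.h.p.) if its probability is at least $1-Cm^{-c}$. We write $X=\mathcal O_P(a)$ if

$$
P\{|X|>xa\}\le C(x^{-c}+m^{-c})\quad\text{for all }x>0 .
$$

This notation obeys the usual rules for sums and products, and $E|X|\le Ca$ implies $X=\mathcal O_P(a)$. We may always assume that $m$ is large.

Set $a_{t,j}=\alpha_{0j}\epsilon_t^2+\beta_{0j}$ for $1\le j\le d$, with absent coefficients equal to zero. For $s\le i$ let

$$
G_{s,i}=\sum\prod_l a_{t_l,\,t_{l+1}-t_l},\qquad G_{s,s}=1,
$$

where the sum is over increasing integer paths $(t_l)$ from $s$ to $i$ with steps of size at most $d$. Thus $G_{s,i}$ depends only on $\epsilon_s,\dots,\epsilon_{i-1}$. Put $S_k=\log G_{0,k}$. Define $\psi_l(\beta)$ by $(1-\sum_j\beta_jz^j)^{-1}=\sum_l\psi_l(\beta)z^l$.

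The first part of the next lemma is a version of the classical comparison for products of positive matrices (Furstenberg and Kesten, 1960).

**Lemma A.1.**

*(i) $G_{s,t}G_{t,i}\le G_{s,i}\le CG_{s,t}G_{t,i}$ for $s\le t\le i$, whatever the values of the innovations.*

*(ii) The limit $\gamma=\lim ES_k/k$ exists, $|\gamma|\le C$, and $|ES_k-k\gamma|\le C$. Moreover, $\operatorname{var}S_k\ge ck$, $E(S_k-ES_k)^4\le Ck^2$, and*

$$
Ee^{xS_k}\le Ce^{k(x\gamma+Cx^2)},\qquad |x|\le1/2. \tag{A.1}
$$

*(iii) For some $c_0>0$, $\psi_l(\beta_0)\le P_{i,l}G_{i-l,i}$, where $P_{i,l}=\prod_{t=i-l}^{i-1}(1+\epsilon_t^2)^{-c_0}$.*

*Proof.* The paths through $t$ contribute $G_{s,t}G_{t,i}$. In any other path, replace the step over $t$ by unit steps. Since $a_{t',j}\le Ca_{t',1}$ and $a_{t',1}\ge c$ for all $t'$, the new weight is at least $c$ times the old one. The replacement is at most $d^2$-to-one, which proves (i).

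By (i), $ES_{k+l}-ES_k-ES_l\in[0,C]$, so Fekete's lemma gives the claims about $\gamma$. Also, for $0\le t<k$,

$$
G_{0,k}\asymp G_{0,t}\,(1+\epsilon_t^2)\,G_{t+1,k},
$$

and the outer factors do not involve $\epsilon_t$. The martingale differences of $S_k-ES_k$ are therefore bounded by $C+\log(1+\epsilon_t^2)$. Their conditional Laplace transforms are at most $e^{Cx^2}$ for $|x|\le1/2$, which gives (A.1). Burkholder's inequality gives the fourth moment bound.

Counting only the paths that step from $t$ to $t+1$, we get

$$
\frac{\partial S_k}{\partial\epsilon_t^2}\ge\frac{\alpha_{01}G_{0,t}G_{t+1,k}}{G_{0,k}}\ge\frac{c_0}{1+\epsilon_t^2}.
$$

Hence $\operatorname{var}S_k\ge\sum_t\operatorname{var}E(S_k\mid\epsilon_t)\ge kc_0^2\operatorname{var}\log(1+\epsilon_0^2)$. Finally, $\psi_l(\beta_0)$ is the value of $G_{i-l,i}$ when all innovations vanish. Integrating the last display from zero proves (iii). ∎

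A *solution started at $s$* is a volatility sequence $h_i$, $i\ge s$, generated by (2.1) from either the initial values of the model or zero initial values. The sequence $h_i=\sigma_i^2$ is one such solution, with $s=1$. Put $u_i=\omega_0/h_i\in(0,1]$.

Every solution is a linear combination of the $G_{t,i}$, $s\le t\le i$, with fixed coefficients in $[\omega_0,C]$. By Lemma A.1(i),

$$
h_i\asymp\sum_{t=s}^iG_{t,i},\qquad h_{i+1}\asymp(1+\epsilon_i^2)h_i,\qquad h_i\ge G_{t,i}h_t. \tag{A.2}
$$

For $i\ge s+d$, the weights $\pi_{ij}=a_{i-j,j}h_{i-j}/h_i$ thus satisfy

$$
u_i+\sum_{j=1}^d\pi_{ij}=1,\qquad \pi_{i1}\ge c. \tag{A.3}
$$

A superscript $(s)$ denotes the solution started at $s$ from zero initial values. Then $u_i^{(s)}=(\sum_{t=s}^iG_{t,i})^{-1}$ decreases, as $s\to-\infty$, to a stationary sequence $\bar u_i\ge0$.

**Lemma A.2.**

*(i) If two solutions start no later than $s$, and their innovations agree from time $s$ on, then*

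$$
\sum_{i\ge s}|u_i-u_i'|\le C\big(1+|\log(u_s/u_s')|\big).
$$

*For a solution started at time 1, the following also hold.*

*(ii) $\sum_{i\le k}u_i\asymp1+\log\Sigma_k$, where $\Sigma_k=\sum_{t=1}^kG_{1,t}^{-1}$.*

*(iii) $\big\|\sum_{s<i\le s+k}|u_i-\bar u_i|\big\|_4\le C\sqrt k\log(2k)$ for all $s\ge0$ and $k\ge1$.*

*(iv) If $\gamma>0$, then $\bar u_i=0$ a.s. and $Eu_i^2\le Ce^{-c\gamma^2i}$.*

*Proof.* (i) For $i\ge s+d$, the ratio $R_i=h_i'/h_i$ satisfies

$$
R_i=u_i+\sum_j\pi_{ij}R_{i-j}. \tag{A.4}
$$

So $R_i^*=\max(1,R_{i-d+1},\dots,R_i)$ is nonincreasing for $i\ge s+d$. By (A.3),

$$
R_i^*-R_{i+1}\ge u_{i+1}(R_i^*-1),\qquad R_i^*-R_{i+l+1}\ge c(R_i^*-R_{i+l})\quad(l\ge1).
$$

Consequently $R_i^*-R_{i+d}^*\ge cu_{i+1}(R_i^*-1)$, and

$$
u_{i+1}-u_{i+1}'=u_{i+1}\Big(1-\frac1{R_{i+1}}\Big)\le u_{i+1}\Big(1-\frac1{R_i^*}\Big)\le C\log\frac{R_i^*}{R_{i+d}^*}.
$$

The right side is nonnegative and telescopes. By (A.2), $R_{s+d}^*\le C\max(1,R_s)$. This bounds the sum of the positive parts of $u_i-u_i'$. Interchanging the two solutions bounds the negative parts.

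(ii) Lemma A.1(i) and (A.2) give $u_i\asymp G_{1,i}^{-1}/\Sigma_i$. For $i\ge2$ we have $\Sigma_i\le C\Sigma_{i-1}$, so this is comparable to $\log(\Sigma_i/\Sigma_{i-1})$. Sum over $i$.

(iii) By (i), $\sum_i|u_i-u_i^{(1)}|\le C$. For $i>s$ we have $\bar u_i\le u_i^{(1)}\le u_i^{(s+1)}$. By stationarity it is therefore enough to bound $X=\sum_{i\le k}(u_i^{(1)}-\bar u_i)$. Take $x=ck^{-1/2}$ with $c$ small.

If $\gamma\ge-k^{-1/2}$, then (ii) gives $X\le C(1+\log Y)$ with $Y=\Sigma_k$. If $\gamma<-k^{-1/2}$, then (i) and Fatou's lemma give the same bound with $Y=1/\bar u_1=\sum_{t\le1}G_{t,1}$. In both cases, (A.1) and the subadditivity of $y\mapsto y^x$ yield $EY^x\le Ck$. Since $Y\ge1$, it follows that $\|\log Y\|_4\le Cx^{-1}\log(2k)$.

(iv) We have $u_i\le1\wedge G_{1,i}^{-1}$, so $u_i^2\le G_{1,i}^{-c\gamma}$ for small $c$. Apply (A.1). The same bound for $u_i^{(s)}$, with $s\to-\infty$, gives $\bar u_i=0$. ∎

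Attach to each solution the recursion $h_i(\theta)$ of Section 2.2, started at the same time. For the solutions with a superscript we use zero initial values. As in Jensen and Rahbek (2004) and Francq and Zakoïan (2012), we work with the ratio

$$
\rho_i(\theta)=h_i(\theta)/h_i .
$$

Let

$$
Q_i=\sum_{l\ge0}e^{3\delta l}P_{i,l},\qquad \Lambda_i=Q_i^{2d+8},\qquad 
\mathcal N=\{\theta\in\Theta:\max_j|\log(\beta_j/\beta_{0j})|\le\delta\}.
$$

Each moment of $P_{i,l}$ decays geometrically in $l$. We can thus fix $\delta>0$ so small that $E\Lambda_0^{4/\nu}\le C$ and $3\delta\le c_0E\log(1+\epsilon_0^2)$. One more smallness condition appears in the next proof. Note that $\mathcal N$ does not restrict $\omega$.

Write $|\cdot|_\infty$ for the supremum over $\mathcal N$. Call $F_i(\theta)$ *admissible* if its entries are fixed polynomials, of degree at most $2d+6$, in $1/\rho_i$, $\rho_i$ and the derivatives of $\rho_i$ of order at most $d+2$.

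**Lemma A.3.** *Let $F$ be admissible.*

*(i) $|F_i|_\infty\le C\Lambda_i$ and $\sup_\Theta\log(1/\rho_i)\le CQ_i$. For a solution started at 1, $|\rho_i(\theta_0)-1|\le CQ_ie^{-\delta i}$.*

*(ii) Consider two solutions started no later than $s$. Put $\Delta_t=1$ if $t\le s$ or $\epsilon_t\ne\epsilon_t'$, and $\Delta_t=|u_t-u_t'|$ otherwise. Then, for $i\ge s$,*

$$
|F_i-F_i'|_\infty\le C(\Lambda_i+\Lambda_i')\Delta_i^*,\qquad \Delta_i^*=\sum_{t\le i}e^{-\delta(i-t)}\Delta_t .
$$

*(iii) As $s\to-\infty$, $F_i^{(s)}$ converges a.s., uniformly on $\mathcal N$, to a stationary $\mathcal F_{i-1}$-measurable limit $\bar F_i$. We have $\bar\rho_i(\theta_0)=1$. If $\gamma>0$, then $\bar\rho_i$ does not depend on $\omega$.*

*Proof.* (i) For a solution started at $s$, iteration gives

$$
\rho_i(\theta)=\sum_{l=0}^{i-s}\psi_l(\beta)\frac{f_{i-l}(\theta)}{h_i}. \tag{A.5}
$$

Here $f_t$ is linear in $\theta$ with nonnegative coefficients, and $f_t(\theta)=\omega+\sum_j\alpha_j\epsilon_{t-j}^2h_{t-j}$ for $t\ge s+d$. Likewise $1=\sum_l\varpi_l$ with $\varpi_l=\psi_l(\beta_0)f^0_{i-l}/h_i$, where $f_t(\theta)\asymp f_t^0\le h_t$, and $f_t^0=f_t(\theta_0)$ for $t\ge s+d$. By Lemma A.1(iii) and (A.2),

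$$
\varpi_l\le\psi_l(\beta_0)h_{i-l}/h_i\le P_{i,l}.
$$

The polynomial $\psi_l$ has nonnegative coefficients and degree at most $l$. Hence $|\log(\psi_l(\beta)/\psi_l(\beta_0))|$ is at most $\delta l$ on $\mathcal N$ and at most $Cl$ on $\Theta$. On $\mathcal N$, the $l$th term of (A.5) and its derivatives up to order $d+2$ are therefore bounded by

$$
C(l+1)^{d+2}e^{\delta l}P_{i,l}\le Ce^{-\delta l}Q_i. \tag{A.6}
$$

Jensen's inequality gives $1/\rho_i\le C\sum_l\varpi_le^{\delta l}\le CQ_i$ on $\mathcal N$, and $\log(1/\rho_i)\le C+C\sum_ll\varpi_l\le CQ_i$ on $\Theta$. At $\theta_0$, only the last $d$ terms of (A.5) can differ from $\varpi_l$. This proves (i).

(ii) Let $t_0\le i$ be the last time at which $t\le s$ or $\epsilon_t\ne\epsilon_t'$. For $t_0+d\le t\le i$ put

$$
O_t=\frac{\max(R_{t-d+1},\dots,R_t)}{\min(R_{t-d+1},\dots,R_t)}-1 ,
$$

which is at most $C$ by (A.2). For $t_0+d<t\le i$, rewrite (A.4) as

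$$
R_t=\frac{1-u_t}{1-u_t'}\sum_j\frac{\pi_{tj}}{1-u_t}R_{t-j}.
$$

By (A.3), the first factor is $e^{O(\Delta_t)}$, and the sum is an average with weight at least $c$ on $R_{t-1}$. Up to such factors, each of $R_{t+1},\dots,R_{t+d}$ is then an average of $R_{t-d+1},\dots,R_t$ with weight at least $c^d$ on $R_t$. It follows that

$$
O_{t+d}\le(1-c^d)O_t+C(\Delta_{t+1}+\dots+\Delta_{t+d}).
$$

This $c$ does not depend on $\delta$, and we require $e^{-2\delta d}\ge1-c^d$. Iterating and using $\Delta_{t_0}=1$, we obtain

$$
O_t\le C\sum_{t'\le t}e^{-2\delta(t-t')}\Delta_{t'} .
$$

Now compare the two versions of (A.5). By (A.6), the terms with $l\ge i-t_0-2d$ contribute at most $C(Q_i+Q_i')e^{-\delta(i-t_0)}$. Every other term equals

$$
\psi_l(\beta)\Big(\frac{\omega}{\omega_0}u_{i-l}\frac{h_{i-l}}{h_i}+\sum_j\alpha_j\epsilon_{i-l-j}^2\frac{h_{i-l-j}}{h_i}\Big).
$$

Its primed version has $u'_{i-l}$ in place of $u_{i-l}$, and each $h_t/h_i$ multiplied by $R_t/R_i$. Recall that $|x-x'|\le(x+x')|\log(x/x')|$ for $x,x'>0$. The two versions, and their derivatives, thus differ by at most

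$$
C(Q_i+Q_i')e^{-\delta l}\sum_{t=i-l-d}^i(\Delta_t+O_t).
$$

Summing over $l$ shows that $\rho_i-\rho_i'$ and its derivatives are bounded by $C(Q_i+Q_i')\Delta_i^*$. Together with (A.6) and $1/\rho_i\le CQ_i$, this proves (ii).

(iii) By (ii) and $u_t^{(s)}\to\bar u_t$, the sequence $F_i^{(s)}$ is Cauchy. With zero initial values, $\rho_i^{(s)}(\theta_0)=1$. Finally, $|\partial_\omega\rho_i^{(s)}|_\infty\le CQ_i\sum_le^{-\delta l}u_{i-l}^{(s)}$, which tends to zero when $\gamma>0$. ∎

The bounds on $|F_i|_\infty$ and $|F_i-F_i'|_\infty$ pass to the limit, so they also apply to $\bar F_i$.

**Lemma A.4.** *Let $F$ be admissible and let the solution start at time 1. For all $s\ge0$ and $k\ge1$, with sums over $s<i\le s+k$,*

$$
\Big\|\sum|F_i-\bar F_i|_\infty\Big\|_2+\sum E|F_i-\bar F_i|_\infty^2\le Ck^{1/2+\nu}, \tag{A.7}
$$

$$
\sup_{\theta\in\mathcal N}\Big\|\sum\big(F_i(\theta)-E\bar F_0(\theta)\big)\Big\|_2\le Ck^{1/2+\nu}. \tag{A.8}
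$$

*Proof.* Over any window of length $k$,

$$
\Delta_i^*\le C,\qquad \sum\Delta_i^*\le C\Big(1+\sum\Delta_i\Big),\qquad \|\max\Lambda_i\|_4\le Ck^{\nu/4}.
$$

So (A.7) follows from Lemmas A.2(iii) and A.3(ii) and Hölder's inequality.

Next replace a single $\epsilon_t$, $1\le t\le k$, by an independent copy. Lemma A.2(i) at time $t+1$, together with (A.2), gives

$$
\sum_{i\ge1}\Delta_i\le C\log(2+\epsilon_t^2+\epsilon_t'^2).
$$

Thus $\sum_{i\le k}F_i(\theta)$ changes by at most $Ck^{\nu/4}$ in $L^2$. The Efron–Stein inequality bounds the variance by half the sum of these mean square changes, hence by $Ck^{1+\nu/2}$. By (A.7), the bound (A.8) then holds for $\bar F_i$ with $s=0$. Stationarity extends it to every $s$, and (A.7) transfers it back to $F_i$. ∎

Define

$$
e_i=\nabla\bar\rho_i(\theta_0),\qquad J=Ee_0e_0^\top,\qquad 
\mathbf x_i=h_i^{-1}(y_{i-1}^2,\dots,y_{i-p}^2,h_{i-1},\dots,h_{i-q},1)^\top .
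$$

Since $\theta_0^\top\mathbf x_i=1$, we have $|\mathbf x_i|\le C$.

**Lemma A.5.** *For any solution started no later than $i$, and any $\mathbf b=(\mathbf b',b'')\in\mathbb R^d\times\mathbb R$,*

$$
E\big[(\mathbf b^\top\mathbf x_{i+d})^2\mid\mathcal F_{i-1}\big]\ge c\big(|\mathbf b'|^2+b''^2u_i^2\big). \tag{A.9}
$$

*Moreover, the eigenvalues of $J$ lie in $[c,C]$.*

*Proof.* Put $U(z)=\sum_{j\le p}b_jz^j$ and $V(z)=\sum_{j\le q}b_{p+j}z^j$. Let $\mu_1,\dots,\mu_d$ be the coefficients of $z,\dots,z^d$ in $U+VA/B$. Substituting (2.1) repeatedly gives

$$
h_{i+d}\,\mathbf b^\top\mathbf x_{i+d}=\sum_{l=1}^d\mu_ly_{i+d-l}^2+\mu_0h_i ,
$$

where $\mu_0$ is $\mathcal F_{i-1}$-measurable. Setting $\epsilon_i=\dots=\epsilon_{i+d-1}=0$ and using (A.2), we find $|\mu_0-b''/h_i|\le C|\mathbf b'|$.

Suppose that $\mu_1=\dots=\mu_d=0$. The polynomial $UB+VA$ has degree at most $d$ and is $O(z^{d+1})$, so it vanishes. Then $B$ divides $V$. Since $\deg B=q$, $B(0)=1$ and $V(0)=0$, we get $V=U=0$. The map $\mathbf b'\mapsto(\mu_1,\dots,\mu_d)$ is thus injective. By compactness of $K$,

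$$
\sum_{l=0}^d\mu_l^2\ge c\big(|\mathbf b'|^2+b''^2u_i^2\big).
$$

Because $\epsilon_0^2$ is nondegenerate, $E[(x+x'\epsilon_0^2)^2/(1+\epsilon_0^2)^2]\ge c(x^2+x'^2)$ for all real $x,x'$. Use this and (A.2) to integrate out $\epsilon_{i+d-1},\dots,\epsilon_i$ in turn. The left side of (A.9) is then at least $c\sum_l\mu_l^2$, which proves (A.9).

Now take $b''=0$ and zero initial values. Differentiating the recursion for $h_i(\theta)$ gives

$$
|\mathbf b^\top\mathbf x_i^{(s)}|\le C\sum_{j=0}^q|\mathbf b'^\top\nabla\rho^{(s)}_{i-j}(\theta_0)| .
$$

Take second moments and let $s\to-\infty$ to get $\mathbf b'^\top J\mathbf b'\ge c|\mathbf b'|^2$. The upper bound follows from Lemma A.3(i). ∎

From now on, quantities without a bar or superscript refer to the observed process. We shall use the following inequality twice. If $X_i\in[0,1]$ is $\mathcal F_{i+L-1}$-measurable, then any given finite sum satisfies, with probability at least $1-Le^{-x}$,

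$$
\sum_iX_i\ge\frac12\sum_iE(X_i\mid\mathcal F_{i-1})-Lx. \tag{A.10}
$$

Indeed, $e^{-y}\le1-y/2$ on $[0,1]$. So along each residue class modulo $L$, the process $\exp\sum(\frac12E(X_i\mid\mathcal F_{i-1})-X_i)$ is a supermartingale.

**Lemma A.6.** *If $\gamma\le m^{-1/5}$, then $V_m:=\sum_{i\le m}u_i^2\ge m^{1/12}$ w.h.p.*

*Proof.* Let $l=\lceil m^{1/5}\rceil$ and $N=\lceil m^{1/10}\rceil$. By Lemma A.1,

$$
\log G_{1,1+jl}\le T_j+Cj\le T_j+C\sqrt l,\qquad j\le N,
$$

where $T_j$ is a random walk with steps distributed as $S_l-ES_l$.

For a centred random walk with unit step variance, Nagaev (1970) shows that the Kolmogorov distance between $N^{-1/2}$ times its maximum over $N$ steps and the modulus of a standard normal variable is $O(N^{-1/2})$. The constant depends only on a bound for the third absolute moment. By Lemma A.1(ii), this gives $P\{\min_{j\le N}T_j>-x\sqrt l\}\le C(1+x)N^{-1/2}$ for $x\geq0$. Lemma A.2(ii) now shows that

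$$
\sum_{i\le m}u_i\ge cm^{1/10}\quad\text{w.h.p.} \tag{A.11}
$$

Next we compare this sum with $V_m$. Lemma A.1(ii) and the Paley–Zygmund inequality for the negative part give $P\{S_L-ES_L\le-c\sqrt L\}\ge c$. Hence $EG_{0,L}^{-1}\ge ce^{c\sqrt L}$ whenever $L\gamma\le1$. Lemma A.1(i) and (A.2) also give

$$
h_{i+L}\le CG_{i,i+L}(h_i+C_L),
$$

where only $C_L$ depends on $L$. For a sufficiently large fixed $L$, therefore,

$$
E(u_{i+L}\mid\mathcal F_{i-1})\ge4u_i-Cu_i^2 .
$$

Apply (A.10) to $X_i=u_{i+L}$ with $x=\log m$. It gives $\sum_{i\le m}u_i\le C(V_m+\log m)$ w.h.p. Combine this with (A.11). ∎

The intercept needs to be estimated well only when $\gamma$ is not too large. Accordingly, put

$$
\tilde\theta_m=\begin{cases}\hat\theta_m,&\gamma\le m^{-1/5},\\ (\hat\vartheta_m,\omega_0),&\gamma>m^{-1/5}.\end{cases}
$$

Let $\mathbb H$ be the Hilbert space of functions on $\mathcal N$ with square integrable derivatives up to order $d$. The side lengths of the box $\mathcal N$ are bounded above and below, and $d>(d+1)/2$. Sobolev's inequality thus gives $|f|_\infty\le C\|f\|_{\mathbb H}$.

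**Lemma A.7.** *W.h.p., $\hat\theta_m\in\mathcal N$ and $\sum_{i\le m}\nabla\ell_i(\hat\theta_m)=0$. Moreover, $|\tilde\theta_m-\theta_0|=\mathcal O_P(m^{-1/25})$.*

*Proof. Step 1: a lower bound on all of $\Theta$.* Put $z_i=\rho_i-1$. Subtracting the two recursions gives

$$
z_i-\sum_{j=1}^q\beta_j\frac{h_{i-j}}{h_i}z_{i-j}=(\theta-\theta_0)^\top\mathbf x_i,\qquad i>d .
$$

The right side and the coefficients are bounded. Hence $((\theta-\theta_0)^\top\mathbf x_i)^2\le C\sum_{j=0}^q(z_{i-j}^2\wedge1)$.

Apply (A.9) and (A.10), with $x=(d+2)\log m$, at each point of a $1/m$-net of $\Theta$ with $O(m^{d+1})$ points. The quadratic forms involved have Lipschitz constants at most $Cm$. So w.h.p., simultaneously for all $\theta\in\Theta$,

$$
\sum_{i\le m}(z_i^2\wedge1)\ge c\big(m|\vartheta-\vartheta_0|^2+V_m(\omega-\omega_0)^2\big)-C\log m. \tag{A.12}
$$

*Step 2: the coefficients.* The estimator minimises

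$$
L_m(\theta)=\sum_{i\le m}\big[\log\rho_i+\epsilon_i^2(1/\rho_i-1)\big].
$$

Lemma A.3(i) gives $E|L_m(\theta_0)|\le C$, and $\max_{i\le m}\sup_\Theta\log(1/\rho_i)\le m^\nu/2$ w.h.p. Put $X_i=m^\nu\wedge\rho_i^{-1}$. On the latter event $\log\rho_i+X_i-1\ge c(z_i^2\wedge1)$, and so

$$
L_m(\theta)\ge c\sum_{i\le m}(z_i^2\wedge1)-\sum_{i\le m}\xi_i(X_i-1).
$$

Split $\xi_i$ into its centred truncation at $m^{1/4}$ and a remainder. The supremum over $\Theta$ of the remainder's contribution has mean at most $Cm^{3/4+\nu}$. For fixed $\theta$, Azuma's inequality shows that the truncated contribution exceeds $m^{4/5}$ in modulus with probability at most $2\exp(-cm^{1/10-2\nu})$.

Since $h_i(\theta)$ is a polynomial of degree at most $i$ with nonnegative coefficients, $X_i$ has Lipschitz constant at most $Cm^{1+\nu}$. An $m^{-3}$-net therefore makes the last bound uniform on $\Theta$. With (A.12), we get $|\hat\vartheta_m-\vartheta_0|\le Cm^{-1/10}$ w.h.p. In particular $\hat\vartheta_m$ is interior. This proves everything except the bound on $\hat\omega_m$.

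*Step 3: the intercept, when $\gamma\le m^{-1/5}$.* Put $\Xi(\theta)=\sum_{i\le m}\xi_i/\rho_i(\theta)$ and

$$
X^2=m|\hat\vartheta_m-\vartheta_0|^2+V_m(\hat\omega_m-\omega_0)^2 .
$$

We have $L_m(\hat\theta_m)\le L_m(\theta_0)$ and $\log\rho_i+1/\rho_i-1\ge c(z_i^2\wedge1)$. Hence (A.12) gives, w.h.p.,

$$
cX^2\le\mathcal O_P(\log m)+|\hat\vartheta_m-\vartheta_0|\,|\nabla\Xi|_\infty+|\hat\omega_m-\omega_0|\,|\partial_\omega\Xi|_\infty. \tag{A.13}
$$

Orthogonality of martingale differences in $\mathbb H$ gives $|\nabla\Xi|_\infty=\mathcal O_P(\sqrt m)$.

Taking expected logarithms in Lemma A.1(iii) gives $\psi_l(\beta_0)\le Ce^{(\gamma-3\delta)l}$. So $\psi_l(\beta)\le Ce^{-\delta l}$ on $\mathcal N$ for large $m$. It follows that $\partial_\omega\rho_i=(u_i/\omega_0)\sum_{l<i}\psi_l(\beta)$ and its derivatives are $O(u_i)$, and hence

$$
\|\partial_\omega(1/\rho_i)\|_{\mathbb H}\le Cu_i\Lambda_i .
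$$

Let $N_k=\sum_{i\le k}\xi_i\partial_\omega(1/\rho_i)$ and $B_k=1+v\sum_{i\le k}\|\partial_\omega(1/\rho_i)\|^2_{\mathbb H}$. Since $B_k$ is predictable and nondecreasing,

$$
E\frac{\|N_m\|_{\mathbb H}^2}{B_m}\le E\sum_{k\le m}\frac{B_k-B_{k-1}}{B_k}\le E\log B_m\le C\log m .
$$

Also $B_m\le1+CV_m\max_{i\le m}\Lambda_i^2$. Therefore $|\partial_\omega\Xi|_\infty=\mathcal O_P(m^\nu)(1+V_m)^{1/2}$.

By Lemma A.6, (A.13) now gives $X^2\le\mathcal O_P(\log m)+\mathcal O_P(m^\nu)X$, so $X=\mathcal O_P(m^\nu)$. Using Lemma A.6 again, $|\hat\omega_m-\omega_0|=\mathcal O_P(m^{\nu-1/24})=\mathcal O_P(m^{-1/25})$. ∎

Put $M_{s,k}=\sum_{s<i\le s+k}\xi_ie_i$. The next proof recentres the CUSUM by the estimating equation, a standard device (see e.g. Kirch and Tadjuidje Kamgaing, 2015).

**Lemma A.8.** *We have*

$$
\sup_{k\ge1}\frac{(k\wedge m)^{1/30}}{\sqrt{w_k}}\Big|\mathbf r_{m,k}-M_{m,k}+\frac kmM_{0,m}\Big|=\mathcal O_P(1), \tag{A.14}
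$$

$$
\hat{\mathbf D}_m=vJ+\mathcal O_P\big(m^{-1/25}+E\xi_0^2\,1\{\xi_0^2>\sqrt m\}\big). \tag{A.15}
$$

*Proof.* Write $\nabla\ell_i=\phi_i+\xi_i\lambda_i$, where $\lambda_i=\rho_i^{-2}\nabla\rho_i$ and $\phi_i=(\rho_i-1)\lambda_i$. Both functions, and their derivatives up to order $d+1$, are admissible. Also $\bar\phi_i(\theta_0)=0$ and $\bar\lambda_i(\theta_0)=e_i$. Let

$$
T_{s,k}(\theta)=\sum_{s<i\le s+k}\big(\nabla\ell_i(\theta)-E\bar\phi_0(\theta)\big).
$$

By Lemma A.7, w.h.p., for all $k$,

$$
\mathbf r_{m,k}=T_{m,k}(\hat\theta_m)-\frac kmT_{0,m}(\hat\theta_m), \tag{A.16}
$$

because the centring terms cancel exactly. We make three replacements in (A.16).

*From $\hat\theta_m$ to $\tilde\theta_m$.* This is needed only if $\gamma>m^{-1/5}$. Then $\bar\phi_i$ and $\bar\lambda_i$ do not depend on $\omega$. Lemmas A.2(iv) and A.3(ii) give

$$
E|\nabla\ell_i-\bar\phi_i-\xi_i\bar\lambda_i|_\infty\le Ce^{-c\gamma^2i}.
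$$

So $T_{0,m}$ changes by $\mathcal O_P(m^{2/5})$, and $T_{m,k}$ changes by $\mathcal O_P(m^{-1})$ uniformly in $k$. Since $k/\sqrt m\le\sqrt{w_k}$, the error in (A.16) is $\mathcal O_P(m^{-1/10})\sqrt{w_k}$.

*From $\tilde\theta_m$ to $\theta_0$.* Let $\partial T_{s,k}$ be the Jacobian in $\theta$. Apply (A.8) to the derivatives of $\phi_i$, and orthogonality to those of $\xi_i\lambda_i$. Integrating over $\mathcal N$ and using Sobolev's inequality gives

$$
\big\||\partial T_{s,k}|_\infty\big\|_2\le Ck^{1/2+\nu}\quad\text{for all }s,k .
$$

An initial segment of $\{1,\dots,2^j\}$ is a disjoint union of dyadic intervals, at most one of each length. Hence

$$
\Big\|\max_{k\le2^j}|\partial T_{m,k}|_\infty\Big\|_2\le C\sum_{l\le j}2^{(j-l)/2}2^{l(1/2+\nu)}\le C2^{j(1/2+\nu)} .
$$

Summing over $j$ gives $\sup_kk^{-1/2-2\nu}|\partial T_{m,k}|_\infty=\mathcal O_P(1)$. By Lemma A.7, the error in (A.16) is at most

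$$
\mathcal O_P(m^{-1/25})\big(k^{1/2+2\nu}+km^{-1/2+2\nu}\big)\le\mathcal O_P(m^{2\nu-1/25})\sqrt{w_k}.
$$

*From $T_{s,k}(\theta_0)$ to $M_{s,k}$.* Lemma A.3(i) gives $\sum_iE|\phi_i(\theta_0)|\le C$. By (A.7), the martingale $\sum_{s<i\le s+k}\xi_i(\lambda_i(\theta_0)-e_i)$ has second moment at most $Ck^{1/2+\nu}$. Doob's inequality on dyadic ranges gives $\sup_kk^{-1/3}|T_{s,k}(\theta_0)-M_{s,k}|=\mathcal O_P(1)$ for $s=0$ and $s=m$. The resulting error is $\mathcal O_P(1)(k\wedge m)^{-1/6}\sqrt{w_k}$. This proves (A.14).

For (A.15), note that on $\{\hat\theta_m\in\mathcal N\}$,

$$
|\nabla\ell_i(\hat\theta_m)-\xi_ie_i|\le(1+|\xi_i|)\big(|\phi_i-\bar\phi_i|_\infty+|\lambda_i-\bar\lambda_i|_\infty+C\Lambda_i|\tilde\theta_m-\theta_0|\big).
$$

By (A.7), Lemma A.7 and the independence of $\xi_i$ from $\mathcal F_{i-1}$, the average of the squares over $i\le m$ is $\mathcal O_P(m^{-2/25})$. The Cauchy–Schwarz inequality then gives

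$$
\hat{\mathbf D}_m=m^{-1}\sum_{i\le m}\xi_i^2e_ie_i^\top+\mathcal O_P(m^{-1/25}).
$$

By Lemma A.4, $m^{-1}\sum_{i\le m} e_ie_i^\top=J+\mathcal O_P(m^{\nu-1/2})$. Finally, truncate $\xi_i^2$ at $\sqrt m$ and use orthogonality for the centred truncated part. This bounds the $L^1$ norm of $m^{-1}\sum_{i\le m}(\xi_i^2-v)e_ie_i^\top$ by $C(m^{-1/4}+E\xi_0^21\{\xi_0^2>\sqrt m\})$. ∎

The next lemma uses the blocking and coupling method of Berkes and Philipp (1979).

**Lemma A.9.** *Let $\zeta_i$ be a fixed function of $\epsilon_i$ with mean zero, variance one, and $E|\zeta_0|^{2+\varepsilon}<\infty$ for some $0<\varepsilon\le1$. On an enlarged probability space there is a standard Wiener process $W$ in $\mathbb R^d$, independent of $\mathcal F_0$, such that*

$$
E\sup_{k\ge1}k^{c-1/2}\Big|J^{-1/2}\sum_{i=1}^k\zeta_ie_i-W(k)\Big|\le C .
$$

*Here the constants may also depend on the law of $\zeta_0$.*

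*Proof.* Partition the positive integers into consecutive blocks, where block $j$ consists of $j$ cells of length $j$. In a cell beginning at $s$, replace $e_i$ by $\nabla\rho_i^{(s)}(\theta_0)$. By (A.7), the mean square errors in a cell add up to at most $Cj^{2/3}$. By Doob's inequality, the maximal change in the partial sums over the first $N$ blocks has $L^2$ norm at most $CN^{4/3}$.

Let $X_j$ be the modified sum over block $j$, multiplied by $J^{-1/2}$. The $X_j$ are independent of each other and of $\mathcal F_0$, and each is a sum of $j$ i.i.d. cell sums. The covariance matrix of $X_j/j$ is $I+O(j^{-1/6})$. By Burkholder's inequality, $\|X_j/j\|_{2+\varepsilon}\le C$, and the absolute moments of order $2+\varepsilon$ of the $j$ summands of $X_j/j$ add up to at most $Cj^{-\varepsilon/2}$.

Smooth the indicator of a neighbourhood of a Borel set at scale $x\le1$, and replace the summands one at a time by Gaussian vectors with the same covariance. Taylor's formula bounds the total error by $Cx^{-3}j^{-\varepsilon/2}$. Taking $x=j^{-\varepsilon/8}$ and adjusting the covariance, we see that $X_j/j$ is within Prokhorov distance $Cj^{-c}$ of $N(0,I)$.

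By Strassen's theorem, two laws at Prokhorov distance less than $x$ can be coupled so that they differ by more than $x$ with probability at most $x$. Together with Hölder's inequality, this provides independent pairs $(X_j,\Gamma_j)$ with

$$
\Gamma_j\sim N(0,j^2I),\qquad E|X_j-\Gamma_j|^2\le Cj^{2-c}.
$$

Join the partial sums of the $\Gamma_j$ by independent Brownian bridges to obtain $W$.

At the first $N$ block endpoints, the maximal error has $L^2$ norm at most $CN^{3/2-c}$. The largest fluctuation of either process within these blocks has $L^{2+\varepsilon}$ norm at most $CN^{1+1/(2+\varepsilon)}$. The first $N$ blocks have total length of order $N^3$. So the maximal error up to time $k$ has $L^2$ norm at most $Ck^{1/2-c}$. Decrease $c$ and sum over dyadic $k$. ∎

The last lemma adapts the anti-concentration arguments of Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015). Related bounds for maxima of Gaussian norms appear in arXiv:2612.24214.

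**Lemma A.10.** *Let $Z_1,Z_2,\dots$ be jointly Gaussian, each with law $N(0,I_d)$, $d\ge2$. For arbitrary $y_k\in(-\infty,\infty]$, put $\Psi(x)=P\{|Z_k|^2\ge y_k+x\text{ for some }k\}$. Then $\Psi(x)\ge e^{-x/2}\Psi(0)$ and $\Psi(-x)-\Psi(x)\le x$ for all $x\ge0$.*

*Proof.* Since $d\ge2$, the $\chi_d^2$ density $f$ satisfies $f(y+x)\ge e^{-x/2}f(y)$. This gives the first claim if some $y_k\le0$. Otherwise, by monotone convergence, we may assume that there are finitely many indices, all with $0<y_k<\infty$.

Let $A_k$ be the event that $k$ is the smallest maximiser of $|Z_l|-\sqrt{y_l}$. Write $Z_l=C_lZ_k+Y_l$, where $(Y_l)$ is independent of $Z_k$ and each $C_l=EZ_lZ_k^\top$ has operator norm at most one. Condition on $(Y_l)$ and $Z_k/|Z_k|$. Then $|Z_k|^2$ is still $\chi^2_d$, and each $|Z_k|-|Z_l|$ is a nondecreasing function of it. So $A_k$ says that $|Z_k|^2$ lies in an upper half-line, and

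$$
P\{A_k,\ |Z_k|^2\ge y_k+x\}\ge e^{-x/2}P\{A_k,\ |Z_k|^2\ge y_k\}.
$$

Summing over $k$ proves the first claim. Applied to the levels $y_k-x$, it gives $\Psi(x)\ge e^{-x}\Psi(-x)$, which proves the second. ∎

## Appendix B. Proofs

**Proof of Theorem 3.1.** Apply Lemma A.9 to $\zeta_i=\xi_i/\sqrt v$. Taking $k=m$ gives a coupling of $M_{0,m}$ with a vector $\mathbf N\sim N(0,I_d)$ such that

$$
|(mvJ)^{-1/2}M_{0,m}-\mathbf N|=\mathcal O_P(m^{-c}).
$$

Realise $\mathbf N$ as a function of $M_{0,m}$ and an independent uniform variable. Then apply the lemma again, from time $m$ on and with fresh randomisation. This gives a Wiener process $W$, independent of $\mathbf N$, that approximates $(vJ)^{-1/2}M_{m,k}$. Put

$$
Y_k=(vw_kJ)^{-1/2}\mathbf r_{m,k},\qquad Z_k=w_k^{-1/2}\big(W(k)-km^{-1/2}\mathbf N\big).
$$

Comparing covariances shows that

$$
(Z_k)_{k\ge1}\overset{\mathcal D}=\big(\mathbf W(t_k)/\sqrt{t_k}\big)_{k\ge1}. \tag{B.1}
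$$

By Lemmas A.8 and A.9 and Assumption 2.3, there is $c_1\in(0,1/2)$ such that

$$
\sup_k(k\wedge m)^{c_1}|Y_k-Z_k|=\mathcal O_P(1),\qquad \hat{\mathbf D}_m=vJ+\mathcal O_P(m^{-c_1}).
$$

The variable $\sup_kk^{-1/2-c_1/4}|W(k)|$ has finite mean, and $k^{1/2+c_1/4}\le(k\wedge m)^{c_1/4}\sqrt{w_k}$. Hence $\sup_k(k\wedge m)^{-c_1/4}|Z_k|=\mathcal O_P(1)$. The eigenvalues of $J$ are bounded away from zero, so these estimates give

$$
\sup_{k\ge1}(k\wedge m)^{c_1/2}\Big|\frac{\mathcal D_m(k)}{w_k}-|Z_k|^2\Big|=\mathcal O_P(1). \tag{B.2}
$$

Let $N=m\wedge\inf g$, which we may assume to be large. The maxima of $\mathcal D_m(k)$ and $w_k|Z_k|^2$ over $k<\sqrt N$ are $\mathcal O_P(N^{3/4})$. Each process therefore crosses $g$ in that range with probability at most $CN^{-c}$.

Put $x=N^{-c_1/8}$. By (B.2), outside an event of probability at most $CN^{-c}$,

$$
\big|\mathcal D_m(k)/w_k-|Z_k|^2\big|\le x\quad\text{for all }k\ge\sqrt N .
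$$

Use Lemma A.10 with the levels $g(k)/w_k$ for $k\ge\sqrt N$, and $\infty$ otherwise. Both $P\{\tau_m(g)<\infty\}$ and, by (B.1), $\Pi_m(g)$ lie between $\Psi(x)-CN^{-c}$ and $\Psi(-x)+CN^{-c}$. Their difference is at most $x+2CN^{-c}$. ∎

**Proof of Theorem 3.2.** *Parts (i) and (ii).* Let $t_*=t_n$ in (i) and $t_*=t_r$ in (ii). Put $\upsilon_k=(t_k/t_*)^{(1-\eta)/2}$. All suprema below are over the monitored range, where $\upsilon_k\le1$. Since $t_k\asymp(k\wedge m)/m$,

$$
\sup_k\upsilon_k(k\wedge m)^{-c}\to0\quad\text{for every }c>0. \tag{B.3}
$$

Write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is the centred truncation of $\xi_i$ at a large fixed level. Let $v'$ be its variance, and define $M''_{s,k}$ from $\xi''_i$. Doob's inequality on dyadic ranges gives

$$
E\sup_k\frac{\upsilon_k^2}{w_k}\Big|M''_{m,k}-\frac kmM''_{0,m}\Big|^2
\le CE\xi_0''^2\Big(1+\sum_{j\ge0}\ \max_{2^j\le k<2^{j+1}}\frac{\upsilon_k^2}{1+k/m}\Big).
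$$

The series is bounded by a constant depending only on $\eta$. Indeed, for $k\le m$ the factor $\upsilon_k^2\le1$ varies geometrically in $j$, and for $k>m$ the denominator grows geometrically.

Construct $Z_k$ as in the previous proof, using $\zeta_i=\xi_i'/\sqrt{v'}$. By (A.14), Lemma A.9 and (B.3), the quantity $\sup_k\upsilon_k|Y_k-(v'/v)^{1/2}Z_k|$ is bounded by the sum of two terms. The first tends to zero in probability, and the second has $L^2$ norm $O(\|\xi_0''\|_2)$. Also $\hat{\mathbf D}_m-vJ\to0$ in probability, by (A.15). All three statements are uniform on $K$.

In (i), the points $t_k/t_*$ fill $(0,1]$ with mesh at most $1/m+1/n$. In (ii), they have mesh at most $1/r$ and their range increases to $[1,\infty)$. By (B.1), scaling, continuity of $\mathbf W$ and the law of the iterated logarithm, $\sup_k\upsilon_k^2|Z_k|^2$ converges in distribution to the supremum in the statement. That limit is the square of the supremum norm of a nondegenerate Gaussian process, so it has no atoms.

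Let $m\to\infty$, and then let the truncation level tend to infinity, so that $v'\to v$ and $\|\xi_0''\|_2\to0$. This proves (i) and (ii). If $n/m\to0$, the stated replacements multiply $g_m$ by a factor that tends to one uniformly, so the limits are unchanged.

*Part (iii).* Here $\inf g_m\to\infty$. By Theorem 3.1 and scaling, it is enough to study the maximum of $|\mathbf W(t)|/\sqrt t$ over the grid $\{t_k/t_r:r\le k<n\}$. This grid has mesh at most one in $[1,T]$. The Darling–Erdős theorem (Csörgő and Horváth, 1997, Appendix A.3) states that

$$
P\Big\{a(\log T)\sup_{1\le t\le T}\frac{|\mathbf W(t)|}{\sqrt t}\le\mathfrak c+b_d(\log T)\Big\}\to\exp(-e^{-\mathfrak c}).
$$

On $[1,\log T]$ the supremum is $O_P(\sqrt{\log\log\log T})$, so this range does not affect the limit. For larger $t$, moving to the nearest grid point changes $|\mathbf W(t)|/\sqrt t$ by $O(\sqrt{\log t/t})$ almost surely. This is $o(1/a(\log T))$ on $[\log T,T]$, which proves (iii).

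Finally, let $n/m\to0$, so that $T\sim n/r$. Replacing $T$ by $n/r$ changes the threshold for $|Z_k|^2$ by $o(1)$. Replacing $w_k$ by $k$ amounts to multiplying $|Z_k|^2$ by $1+k/m$. On $k\le n/\log T$, this changes the maximum by $O_P(\log\log T/\log T)=o_P(1)$. On $n/\log T<k<n$, the maximum is $O_P(\log\log\log T)$, which is negligible compared with the threshold. The limit is therefore the same. ∎
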